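# A Short Proof of the Characterisation of Optimal Pulse Inputs in the Bergman Minimal Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Townsend, Seron and Goodwin characterised the insulin pulse of fixed duration which minimises peak glucose in the Bergman minimal model, subject to a lower bound on glucose. Its response has a global maximum between two contacts with the bound, or a contact between two global maxima. We derive this from two elementary facts: two responses cross at most once, and a small change of pulse can place the crossing at any chosen time after delivery. One argument covers every configuration of extrema. We also give two degenerate examples which show where the original statement needs qualification.

## 1. Introduction

An insulin bolus should limit the rise in plasma glucose after a meal without causing hypoglycaemia. A standard setting for this problem is the Bergman minimal model (Bergman, 2005; Kanderian et al., 2009):

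$$
\begin{aligned}
\dot z&=-dz+dku, &\qquad \dot y&=-cy+cz,\\
\dot x&=-ax+aby, & \dot g&=-hg+w,
\end{aligned}\tag{1}
$$

where $h=x+G$, $w=r+E$ and all constants are positive. The insulin input $u$ acts on the glucose concentration $g$ through the states $z,y,x$, and $r\ge0$ is the glucose absorbed from meals.

Theorem 20 of Townsend, Seron and Goodwin (2017), hereafter TSG, characterises the optimal pulse by the order of the extrema of $g$. Its proof constructs inputs which attain the lower bound by repeated subdivision, and uses a finiteness statement about the critical points of $g$. It then treats responses with a single minimum and responses with a single maximum separately. Our proof, given for Theorem 5, needs none of these steps. If the maxima and minima are not interlaced, some time $\theta$ separates them, and we pivot the response about $(\theta,g(\theta))$.

The comparison of responses through their crossings is due to TSG. Townsend and Seron (2017, Lemma 10) sketch a count of crossings made one state at a time, and our Lemma 1 is a complete version of that count for equal durations. Townsend, Seron and Magdelaine (2022) use related crossing arguments when the total dose is constrained. Behind the count is the variation diminishing property of first order lags; see Grussler and Sepulchre (2020). The plan of our proof is that of the Chebyshev alternation theorem for non-linear families (Motzkin, 1949; Tornheim, 1950; Rice, 1961). No result from these works is assumed.

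## 2. Outline and Notation

Section 3 fixes the setting and proves the two lemmas. Section 4 proves the characterisation, and Section 5 gives the degenerate examples.

| Symbol | Meaning |
|---|---|
| $\bar u,\ \hat u$ | basal input and bolus magnitude |
| $t',\ \tau$ | delivery time and duration of the bolus |
| $g,\ g_v$ | glucose responses to the inputs $u$ and $v$ |
| $\lambda,\ \gamma$ | prescribed lower bound, and $\sup g$ |
| $\lVert\cdot\rVert_1,\ \lVert\cdot\rVert_\infty$ | integral and supremum norms on $[0,\infty)$ |

## 3. Preliminaries, Assumptions and Constraints

### Assumptions

Fix $\tau>0$ and a bounded measurable function $w\ge E$. An *input* is a function

$$
u=\bar u+\hat u\,\chi_{[t',t'+\tau]},\qquad \hat u\ge0,\quad t'>0 .
$$

As in TSG, the system starts from $z(0)=y(0)=k\bar u$, $x(0)=bk\bar u$ and $g(0)>0$, and the basal input satisfies

$$
\bar h:=bk\bar u+G=E/g(0).
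$$

Thus $h\ge\bar h$, with equality until the bolus begins, and $h(t)\to\bar h$. In particular, every response is positive and bounded.

Fix $\lambda\in(0,g(0))$. The proof of Lemma 16 in TSG also needs $\lambda<g(0)$, and Example 9 shows that the characterisation is false for $\lambda=g(0)$.

An input is *admissible* if $g\ge\lambda$ everywhere. A *trough* is a time at which $g=\lambda$, and a *peak* is a time at which $g=\gamma$. We keep the standing assumption of TSG that the maximum does not occur at infinity, in the form

$$
\limsup_{t\to\infty}g(t)<\gamma. \tag{2}
$$

Remark 7 covers the failure of (2), and also delivery at $t'=0$.

### Bounds and System Properties

Since $w\ge\bar h\,g(0)$ and $h\ge\bar h$, variation of constants gives

$$
g(t)-g(0)\ge-g(0)\int_0^te^{-\bar h(t-s)}\big(h(s)-\bar h\big)\,ds .
$$

The right side is zero until the bolus begins, and it tends to zero as $t\to\infty$. Hence a trough can exist only if $\hat u>0$, every trough lies after $t'$, and

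$$
\liminf_{t\to\infty}g(t)>\lambda. \tag{3}
$$

**Lemma 1 (Single Crossing).** *Let $u_1\ne u_2$ be inputs, labelled so that $u_1>u_2$ just after $\sigma:=\inf\{t:u_1(t)\neq u_2(t)\}$. Their responses agree on $[0,\sigma]$, and there is $\theta\in(\sigma,\infty]$ such that*

$$
g_1<g_2\ \text{ on }(\sigma,\theta),\qquad g_1>g_2\ \text{ on }(\theta,\infty).
$$

*If $u_1\ge u_2$ everywhere, then $\theta=\infty$. Moreover, with either labelling,*

$$
\|g_1-g_2\|_\infty\le bk\,\|g_1\|_\infty\|u_1-u_2\|_1. \tag{4}
$$

*Proof.* Let $f_0,\dots,f_4$ be the differences $u_1-u_2$, $z_1-z_2$, $y_1-y_2$, $x_1-x_2$ and $g_2-g_1$. By (1), $\dot f_j=-p_jf_j+q_jf_{j-1}$ for $j=1,\dots,4$, with the positive coefficients

$$
(p_j,q_j)=(d,dk),\ (c,c),\ (a,ab),\ (h_2,g_1).
$$

Writing $P_j(t)=\int_0^tp_j$, we obtain

$$
e^{P_j(t)}f_j(t)=\int_0^te^{P_j(s)}q_j(s)f_{j-1}(s)\,ds. \tag{5}
$$

So each $f_j$ is zero before $\sigma$ and positive just after it. If $f_0\ge0$, then every $f_j\ge0$.

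The pulses have equal duration, so the one which starts first also ends first. Hence $f_0$ is non-negative up to some time and non-positive afterwards. For $j=1$ the integral in (5) is therefore first non-decreasing and then non-increasing, and once negative it stays negative. Thus, for $j=1$, there is $\theta_j\in(\sigma,\infty]$ with

$$
f_j\ge0\ \text{ on }(\sigma,\theta_j),\qquad f_j<0\ \text{ on }(\theta_j,\infty). \tag{6}
$$

If $f_{j-1}$ satisfies (6), then the integral in (5) is positive and non-decreasing on $(\sigma,\theta_{j-1})$, and strictly decreasing afterwards. So $f_j$ satisfies (6) with both inequalities strict. Taking $j=2,3,4$ in turn proves the claims about signs.

Finally, $f_3$ is the convolution of $f_0$ with three exponential kernels whose integrals are $k$, $1$ and $b$. Hence $\|f_3\|_1\le bk\|f_0\|_1$. By (5), $|f_4|\le\|g_1\|_\infty\|f_3\|_1$, which gives (4). ∎

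Lemma 2 shows that the crossing time can be prescribed.

**Lemma 2 (Pivot).** *Suppose $\hat u>0$, $\theta>t'$ and $\varepsilon>0$. For each $s\ne t'$ sufficiently near $t'$, there is an input $v\neq u$ delivered at $s$ such that*

$$
g_v(\theta)=g(\theta),\qquad \|g_v-g\|_\infty<\varepsilon .
$$

*If $s>t'$, then $g_v\ge g$ on $[0,\theta]$ and $g_v\le g$ on $[\theta,\infty)$. If $s<t'$, these two inequalities are reversed.*

*Proof.* Let $g_{s,m}$ be the response to the bolus of magnitude $m$ delivered at $s$. By (4), it depends continuously on $(s,m)$ in the supremum norm. Choose $0<\delta<\min\{t',\hat u\}$ so that $\|g_{s,m}-g\|_\infty<\varepsilon$ whenever $|s-t'|\le\delta$ and $|m-\hat u|\le\delta$. The inequalities

$$
g_{s,\hat u+\delta}(\theta)<g(\theta)<g_{s,\hat u-\delta}(\theta)
$$

hold at $s=t'$ by Lemma 1, and hence for all $s$ near $t'$. The intermediate value theorem gives $m\in(\hat u-\delta,\hat u+\delta)$ with $g_{s,m}(\theta)=g(\theta)$. As $\theta>\min\{s,t'\}$, it must be the crossing time of Lemma 1, which gives the stated signs. ∎

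## 4. Optimal Inputs

Throughout this section, $u$ is an admissible input with delivery time $t'$ and response $g$.

**Definition 3 (Minimised Response).** A *rival* of $u$ is an input $v\ne u$ with $\lambda\le g_v\le\gamma$ everywhere. The response $g$ is *minimised* if $u$ has no rival, that is, if every other admissible input gives a strictly larger supremum.

**Definition 4 (Interlaced Response).** The response $g$ is *interlaced* if there are times $t_1<t_2<t_3$ which are, in order, either trough, peak, trough or peak, trough, peak.

Definition 3 is the strict notion of TSG (Definition 13). Their Theorem 20 asserts that $g$ is minimised if and only if it is interlaced. (Its last equation has the same range on both sides, a misprint resolved by their Lemma 18.)

**Theorem 5 (Interlaced Extrema).**

1. *If $g$ is minimised, then it is interlaced. In particular, it attains $\lambda$.*
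2. *If $g$ is interlaced at $t_1<t_2<t_3$, then no admissible input gives a supremum below $\gamma$. If also $t_1>t'$, then $g$ is minimised.*

The condition $t_1>t'$ is automatic when $t_1$ is a trough. It excludes only a first peak reached before any bolus has been given, and it affects only the uniqueness of the optimum. Example 8 shows that it cannot be omitted.

*Proof.*

*Part 1.* Suppose $g$ is not interlaced. We construct a rival. If there is no trough, then $\inf g>\lambda$ by (3), and a slightly larger bolus is a rival by Lemma 1.

Otherwise, by (2) and (3), the peaks and the troughs form two disjoint non-empty compact sets. As $g$ is not interlaced, one set lies wholly before the other. Choose $\theta$ strictly between them. Since the troughs lie after $t'$, we may take $\theta>t'$.

Of the intervals $[0,\theta]$ and $[\theta,\infty)$, let $I$ be the one containing the troughs and $J$ the one containing the peaks. By continuity, (2) and (3), there is $\varepsilon>0$ such that

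$$
g\le\gamma-\varepsilon\ \text{ on }I,\qquad g\ge\lambda+\varepsilon\ \text{ on }J.
$$

Apply Lemma 2, delivering later if $I=[0,\theta]$ and earlier otherwise. Then

$$
g\le g_v\le g+\varepsilon\ \text{ on }I,\qquad g-\varepsilon\le g_v\le g\ \text{ on }J.
$$

Hence $\lambda\le g_v\le\gamma$ everywhere, and $v$ is a rival.

*Part 2.* Let $v$ be any rival, and put $\sigma=\inf\{t:u(t)\ne v(t)\}$. Since $g$ has a trough, $\hat u>0$, and so $\sigma\le t'$.

The difference $g_v-g$ is non-negative at troughs and non-positive at peaks, so its sign alternates weakly at $t_1,t_2,t_3$. By Lemma 1, on $(\sigma,\infty)$ it has the same sign as a non-zero polynomial of degree at most one. No such polynomial alternates weakly at three points. Therefore $t_1\le\sigma\le t'$.

It follows that there is no rival when $t_1>t'$. When $t_1\le t'$, the time $t_1$ is a peak, and $t_1\le\sigma$ gives $g_v(t_1)=g(t_1)=\gamma$. So no rival has a supremum below $\gamma$. ∎

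**Remark 6.** The result does not depend on whether competing inputs are required to be *proper* in the sense of TSG, that is, admissible with a trough. Part 2 already covers all admissible competitors. If $u$ is proper, the rival in Part 1 has a delivery time $s\ne t'$. Increase its magnitude $m$. The response decreases continuously in the supremum norm by Lemma 1. Also $g_{s,m}(s+1)\to0$ as $m\to\infty$, by variation of constants and dominated convergence. At some magnitude the infimum therefore equals $\lambda$, and by (3) it is attained. This gives a proper rival.

**Remark 7.** The same proof handles the two ends of the time axis.

(a) If (2) fails, count $\infty$ as a peak and use compactness in $[0,\infty]$. Part 1 is unchanged, and so is Part 2 when $t_3<\infty$. When $t_3=\infty$, there is still no admissible $v$ with $\sup g_v<\gamma$. To see this, replace $t_3$ in Part 2 by a time after $t_2$ at which $g>\sup g_v$.

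(b) If delivery at time $0$ from the basal state is allowed, Theorem 5 still holds for every $u$ with $t'>0$. A bolus with $t'=0$ cannot be moved earlier, and its response is minimised exactly when some peak precedes some trough. If no peak does, Part 1 gives a rival by enlarging or delaying the bolus. If one does, that peak is at a positive time because $\gamma>\limsup g\ge g(0)$. Lemma 1 then excludes rivals, since on $(0,\infty)$ the difference $g_v-g$ either has one strict sign or passes from positive to negative.

## 5. Examples

To show that the two qualifications are needed, we prescribe the response and solve for $w$. Fix an input with $t'=2$ and $\hat u>0$, which determines $h$. Let $\phi$ be continuously differentiable, with $\phi(0)=0$, $\phi=0$ on $[6,\infty)$ and $\dot\phi+\bar h\phi\ge0$ on $[0,3]$. Then $g=g(0)+\eta\phi$ is the response for

$$
w:=\dot g+hg=E+\eta(\dot\phi+\bar h\phi)+(h-\bar h)g .
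$$

This $w$ is continuous and tends to $E$. Since $h-\bar h$ has a positive minimum on $[3,6]$, we have $w\ge E$ for small $\eta>0$.

**Example 8 (Peak Before Delivery).** Take $\phi(1)=\phi(5)=1$, $\phi(4)=-1$ and $|\phi|<1$ elsewhere. The condition on $[0,3]$ holds if $\phi$ rises on $[0,1]$ and falls slowly enough on $[1,3]$. With $\lambda=g(0)-\eta$, the response is interlaced at $1,4,5$.

Apply Lemma 2 with $\theta=9/2$, $s>2$ and $\varepsilon$ small. The response is unchanged on $[0,2]$. It rises slightly on $[2,\theta]$, which contains no peak, and falls slightly on $[\theta,\infty)$, which contains no trough. This gives a rival, which can be made proper as in Remark 6. So $g$ has the least possible maximum but is not minimised in the strict sense.

**Example 9 (The Bound $\lambda=g(0)$).** Let $\phi$ increase strictly on $[0,3]$, decrease strictly to zero on $[3,4]$ and vanish afterwards. With $\lambda=g(0)$, the response is interlaced at $0,3,4$.

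Apply Lemma 2 with $\theta=7/2$, $s\in(1,2)$ and $\varepsilon$ small. The response is unchanged on $[0,s]$. By Lemma 1 it falls strictly on $(s,\theta)$, which contains the only peak and on which $g$ is bounded away from $\lambda$. It rises slightly on $[\theta,\infty)$, where $g$ is bounded away from $\gamma$. The new input is admissible and has a strictly smaller maximum.

## 6. Conclusions

Interlacing is sufficient for optimality because two responses cross at most once. It is necessary because a small change of pulse can put the crossing between the peaks and the troughs whenever these are separated. The argument requires neither continuity of $w$ nor any restriction on the number of extrema. It also applies when further first order lags are added to the insulin subsystem, since each one only repeats the inductive step of Lemma 1. The separate sufficient condition of TSG for several pulses is not considered here.

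## References

Bergman, R.N. (2005). Minimal model: perspective from 2005. *Hormone Research in Paediatrics*, 64(Suppl. 3), 8–15.

Grussler, C. and Sepulchre, R. (2020). Variation diminishing linear time-invariant systems. arXiv:2006.10030.

Kanderian, S.S., Weinzimer, S., Voskanyan, G. and Steil, G.M. (2009). Identification of intraday metabolic profiles during closed-loop glucose control in individuals with type 1 diabetes. *Journal of Diabetes Science and Technology*, 3(5), 1047–1057.

Motzkin, Th. (1949). Approximation by curves of a unisolvent family. *Bulletin of the American Mathematical Society*, 55, 789–793.

Rice, J.R. (1961). Tchebycheff approximations by functions unisolvent of variable degree. *Transactions of the American Mathematical Society*, 99, 298–302.

Tornheim, L. (1950). On $n$-parameter families of functions and associated convex functions. *Transactions of the American Mathematical Society*, 69, 457–467.

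Townsend, C. and Seron, M.M. (2017). Optimality of unconstrained pulse inputs to the Bergman minimal model. arXiv:1706.06990.

Townsend, C., Seron, M.M. and Goodwin, G.C. (2017). Characterisation of optimal responses to pulse inputs in the Bergman minimal model. arXiv:1703.03134.

Townsend, C., Seron, M.M. and Magdelaine, N. (2022). Optimal responses to constrained bolus inputs to models of T1D. arXiv:2205.04288.
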